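# A Drift-Free Proof of the Regret Guarantee for Online Gradient-Based Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

The OGB caching policy of Carra and Neglia takes a projected gradient step after every request, but refreshes the cache only once every $B$ requests. For a catalog of $N$ items, a cache of size $C$ and $T$ requests, its regret is at most $\sqrt{C(1-C/N)TB}$. The known proof invokes the regret theorem for a policy that refreshes at every step. It then bounds the drift between the two policies and sums it over the positions in each batch.

We give a simpler, self-contained proof with the same learning rate and the same constant. In caching, a projection never increases a component of the vector it acts on. As a result, all the projections in a batch can be deleted from the analysis, and the batch becomes a single gradient step. No second policy and no drift estimate are needed. The same proof replaces $B$ by the largest number of requests for one item in a batch.

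## 1 Introduction

A caching policy must choose what to store before it sees the requests. Online learning measures the quality of these choices through the *regret*: the number of hits lost against the best static cache in hindsight. Gradient-based policies have sub-linear regret on every request sequence [5, 7]. Carra and Neglia [1] designed one such policy, OGB, that runs in $O(\log N)$ amortized time per request.

OGB works on two time scales. Its storage probabilities change after each request, while the cache content changes after each batch. Between two refreshes there are therefore $B$ projections, whereas the standard analysis of gradient descent [9] allows for one. The main theorem of [1] states that the classic regret bound holds nonetheless.

**Limitation of the prior work.** The proof in [1, Appendix A] combines three estimates:

1. Zinkevich's regret theorem, applied to an auxiliary policy that refreshes after every request.
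2. A bound on the *drift* between that policy and the frozen cache.
3. A bound on the total drift over the complete batches and the final, possibly incomplete, one.

General analyses of delayed feedback use the same split into regret and drift [2, 6]. It applies to arbitrary Lipschitz convex costs, and so it makes no use of the fact that caching gradients are nonnegative.

**Contributions.** We show that this fact makes the split unnecessary.

- We prove [1, Theorem 3.1] for all $N$, $C$, $T$ and $B$, in both the integral and the fractional setting. The proof consists of one short lemma and one telescoping sum, and it quotes no regret theorem.
- With no additional work, we obtain a bound that depends on the request counts in each batch. It improves the guarantee by a factor of up to $\sqrt B$.

The implementation and running time of OGB are not part of the theorem, and we do not revisit them.

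**Roadmap.** Sec. 2 describes the policy and the obstacle to a direct analysis. Sec. 3 states the theorem, Sec. 4 explains the idea, and Sec. 5 draws some consequences. Related work and conclusions follow in Secs. 6 and 7. Appendix A contains the entire proof.

## 2 Background and motivation

### 2.1 The OGB caching policy

We use the model of [1]. There are $N$ items of equal size, and the cache capacity is $C$, with $0<C<N$. The requests $r_0,\dots,r_{T-1}$ are standard basis vectors of $\mathbb R^N$. The storage probabilities lie in

$$\mathcal F=\Big\{f\in[0,1]^N:\ \sum_{i=1}^N f_i=C\Big\}.$$

Norms are Euclidean, inequalities between vectors are componentwise, and $\Pi$ is the Euclidean projection onto $\mathcal F$. Given a learning rate $\eta>0$, OGB computes

$$f_0=\frac CN\mathbf 1,\qquad f_{t+1}=\Pi(f_t+\eta r_t).\tag{1}$$

Request $r_t$ is served by the cache $x_t\in\{0,1\}^N$. When $B$ divides $t$, the cache is sampled so that $\mathbb E[x_t]=f_t$. At all other times $x_t=x_{t-1}$. We need no other property of the sampling. In the fractional setting, a refresh sets $x_t=f_t$.

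**Regret.** Let $t_k=\min(kB,T)$. Batch $k$ consists of the times $t_k\le t<t_{k+1}$, for $0\le k<\lceil T/B\rceil$. Its vector of request counts is

$$g_k=\sum_{t_k\le t<t_{k+1}}r_t.$$

The expected number of hits in this batch is $\langle g_k,f_{t_k}\rangle$. If $x^*\in\mathcal F$ is the best static allocation (OPT), the regret on the given request sequence is

$$R=\sum_k\langle g_k,\;x^*-f_{t_k}\rangle.\tag{2}$$

The regret $R_T(\mathrm{OGB})$ is the supremum of $R$ over all request sequences.

**Projection.** We use one textbook property of projections onto closed convex sets:

$$\|\Pi(y)-u\|\le\|y-u\|\qquad\text{for all }y\in\mathbb R^N,\ u\in\mathcal F.\tag{3}$$

Indeed, moving from $p=\Pi(y)$ towards $u$ cannot reduce the distance to $y$. Hence $\langle y-p,\,p-u\rangle\ge0$, which gives (3).

### 2.2 Motivation

The classic policy $\mathrm{OGB}_{\rm cl}$ [5, 7] projects once per batch, moving from $f$ to $\Pi(f+\eta g_k)$. Its guarantee cannot simply be quoted for OGB, because the two policies reach different states.

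For example, let $N=2$, $C=1$ and $\eta\le1$. Start from $f=(1,0)$ and request item 1, then item 2. The classic policy ends at $\Pi(1+\eta,\eta)=(1,0)$, while OGB ends at $(1-\eta/2,\eta/2)$. If $x^*=(1,0)$, OGB is the farther of the two from OPT.

However, the classic analysis uses only one property of the new state: it is no farther from OPT than the *unprojected* point $f+\eta g_k$. In the example OGB has this property too, since the two distances are $\eta/\sqrt2$ and $\eta\sqrt2$. We show that it always does.

## 3 Solution overview

The proof has two steps. First, we remove the projections of a batch to obtain

$$\|f_{t_{k+1}}-x^*\|\le\|f_{t_k}+\eta g_k-x^*\|.\tag{4}$$

Second, we square (4) and sum over the batches. The cross terms add up to exactly $-2\eta R$, so no correction for the frozen cache is needed. This gives the following theorem (proof in Appendix A), whose second assertion is Theorem 3.1 of [1].

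**Theorem 3.1.** *Let $T,B\ge1$ be integers. For every $\eta>0$ and every request sequence, OGB satisfies*

$$R\le\frac{C(1-C/N)}{2\eta}+\frac\eta2\sum_k\|g_k\|^2.\tag{5}$$

*In particular, for $\eta=\sqrt{\dfrac{C(1-C/N)}{TB}}$,*

$$R_T(\mathrm{OGB})\le\sqrt{C\Big(1-\frac CN\Big)TB}.$$

## 4 Removing the Projections

### 4.1 Main Idea

Consider a batch of two requests, $r$ and $r'$, that starts from the state $f$. We would like to delete its projections from last to first:

$$\big\|\Pi\big(\Pi(f+\eta r)+\eta r'\big)-x^*\big\|\ \le\ \big\|\Pi(f+\eta r)+\eta r'-x^*\big\|\ \le\ \big\|f+\eta r+\eta r'-x^*\big\|.$$

The first inequality is (3). The second is (3) with $\eta r'$ added inside both norms. After squaring, this addition changes the gap between the two sides by twice the inner product of $\eta r'$ with the vector that the projection subtracts.

Both vectors are nonnegative, because requests only add mass and projections only remove it. The second inequality therefore holds as well. The same reasoning works when $r'$ is replaced by the sum of all the remaining requests of a longer batch, and this yields (4).

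### 4.2 The Role of the Sign

Inequality (4) can fail for gradients of mixed sign. In the example of Sec. 2.2, the gradients $(1,0)$ and $(-1,0)$ sum to zero, yet applying them in this order moves the state away from $(1,0)$. Our argument thus relies on linear rewards with nonnegative gradients, which is the setting of the theorem. For general Lipschitz convex costs, one should still use the drift argument of [1].

## 5 Refining the Bound

**Diverse batches.** The bound in [1] charges $\eta T(B-1)/2$ for the drift, whatever the requests are. In (5), batching has a cost only when an item is repeated within a batch.

**Corollary 5.1.** *If no item is requested more than $h$ times in any batch, then OGB with $\eta=\sqrt{C(1-C/N)/(Th)}$ satisfies $R\le\sqrt{C(1-C/N)\,Th}$.*

*Proof.* Apply (5) with $\sum_{k,i}g_{k,i}^2\le h\sum_{k,i}g_{k,i}=hT$. ∎

Si Salem et al. [7] identified this dependence on $h$ for $\mathrm{OGB}_{\rm cl}$. The corollary shows that OGB retains it. For batches of distinct items, the guarantee is the same as without batching.

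**Weights and irregular batches.** The proof of (5) uses only $r_t\ge0$ and never refers to the batch lengths. It therefore covers any fixed refresh schedule. It also covers requests with weights in $[0,W]$, by scaling each $r_t$ by its weight. In that case, dividing the learning rate of Theorem 3.1 by $W$ gives regret at most $W\sqrt{C(1-C/N)TB}$.

## 6 Related work

Telescoping the squared distance to the comparator is Zinkevich's method [9], and our second step is his calculation. Paschos et al. [5] applied it to caching. Si Salem et al. [7] extended the approach to batches and integral caches, and Qiao and Wu [4] study online learning under arbitrary batch schedules. The policy (1) and its $\sqrt{C(1-C/N)TB}$ guarantee are due to Carra and Neglia [1].

Algorithms that process gradients one at a time but act on an outdated state also arise with delayed feedback. Joulani et al. [2] and Ryabchenko et al. [6] bound their regret by an undelayed term plus a drift term.

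Two ingredients of our first step have precedents. The fact that the projection only removes mass is described in [1, Sec. 4], where it serves the implementation. A related observation controls update costs in [7]. Adding pending gradients to an iterate is the device of perturbed-iterate and error-feedback analyses of unconstrained stochastic gradient descent [3, 8]. Our contribution is to combine the two: the sign of the projection step lets pending gradients pass through it at no cost. We are not aware of an earlier statement of (4), or of a drift-free proof for OGB.

## 7 Conclusions and perspectives

For the purpose of bounding regret, a batch of OGB can be treated as one unprojected gradient step. This gives the guarantee of Carra and Neglia by the same calculation as for the classic policy, together with its refinement for diverse batches.

The argument uses little about $\mathcal F$ beyond convexity and the fact that projecting a point that dominates a feasible one raises no component. A natural next step is to determine which models of cache networks share this property.

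## A Proof of Theorem 3.1

**Lemma A.1.** *If $f,u\in\mathcal F$, $y\ge f$ and $s\ge0$, then $\|\Pi(y)+s-u\|\le\|y+s-u\|$.*

*Proof.* Let $p=\Pi(y)$. Suppose that $p_i>y_i$ for some $i$. Then $p_i>f_i\ge0$. Since $p$ and $f$ have the same sum, some $j$ has $p_j<f_j\le\min(y_j,1)$. Moving a small amount from $p_i$ to $p_j$ gives a point of $\mathcal F$ closer to $y$, a contradiction.

Hence $p\le y$, and by (3),

$$\|y+s-u\|^2-\|p+s-u\|^2=\big(\|y-u\|^2-\|p-u\|^2\big)+2\langle y-p,\,s\rangle\ge0.\qquad∎$$

*Proof of Theorem 3.1.* Fix a batch $k$, and let $s_t=\eta\sum_{t\le\tau<t_{k+1}}r_\tau\ge0$ be the sum of its steps still to come at time $t$. For each $t$ in the batch, the lemma with $f=f_t$ and $y=f_t+\eta r_t$ gives

$$\|f_{t+1}+s_{t+1}-x^*\|\le\|f_t+\eta r_t+s_{t+1}-x^*\|=\|f_t+s_t-x^*\|.$$

Since $s_{t_k}=\eta g_k$ and $s_{t_{k+1}}=0$, chaining these inequalities proves (4). Squaring (4), we obtain

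$$2\eta\,\langle g_k,\,x^*-f_{t_k}\rangle\le\|f_{t_k}-x^*\|^2-\|f_{t_{k+1}}-x^*\|^2+\eta^2\|g_k\|^2.$$

Sum over $k$. By (2), the left-hand sides add up to $2\eta R$. The squared distances telescope to at most

$$\|f_0-x^*\|^2=\|x^*\|^2-\frac{C^2}{N}\le C\Big(1-\frac CN\Big),$$

where we used $\sum_i x_i^*=C$ and $0\le x_i^*\le1$. This proves (5).

Finally, the counts $g_{k,i}$ lie in $[0,B]$ and add up to $T$, so $\sum_k\|g_k\|^2\le BT$. With the stated $\eta$, each of the two terms in (5) is at most $\frac12\sqrt{C(1-C/N)TB}$, for every request sequence. ∎
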